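# THE ENTROPY EXPONENT 3/4: EMPIRICAL SPECTRAL PROCESSES AND WHITTLE ESTIMATION OVER CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

We study the pre-periodogram of a locally stationary linear process with i.i.d. innovations, integrated against a convex class of functions of time and frequency. Let $H$ be the $L_2$ metric entropy of the class. If the innovations have eight moments, the resulting empirical spectral process obeys a functional central limit theorem whenever $\int_0^1H(\eta)^{3/4}\log(1/\eta)\,d\eta<\infty$. No boundedness, smoothness or bracketing condition is needed. The power $3/4$ cannot be lowered, even for Gaussian white noise. With $p\in[4,8)$ moments, the best power is $1/2+2/p$.

We also find the worst-case rate exponent of the global Whittle estimator over convex classes of reciprocal spectral densities with $H(\eta)=O(\eta^{-\gamma})$, $0<\gamma<2$. Here the class is bounded away from zero and has uniformly summable Fourier coefficients, and the innovations have more than eight moments. The exponent is $1/(2+\gamma)$ for $\gamma\le1$, $(2-\gamma)/(4-\gamma)$ for $1\le\gamma\le4/3$ and $(2-\gamma)/(2\gamma)$ for $\gamma\ge4/3$. The classical rate $n^{-1/(2+\gamma)}$ holds for all such models if and only if $\gamma<1$.

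The upper bounds rest on two maximal inequalities for convex families of quadratic forms, which do not use the time series structure.

**1. Introduction.** Models for time series with slowly changing dynamics are usually specified through curves. In the autoregression $X_t+\alpha(t/n)X_{t-1}=\sigma(t/n)\varepsilon_t$, one may know only that $\alpha$ is smooth or that $\sigma$ is increasing. More generally, one may know that the time-varying spectral density $f(u,\lambda)$ of a locally stationary process [9] lies in some infinite-dimensional class. The most direct estimate maximizes a Whittle likelihood over the whole class. It needs no bandwidth, sieve or penalty.

Dahlhaus and Polonik [10] analyzed this global estimate by means of the empirical spectral process. For Gaussian series, they proved a functional central limit theorem under $\int_0^1H(\eta)\,d\eta<\infty$, together with summability and variation conditions on the index class. Classical empirical process theory has $H^{1/2}$ in place of $H$. The larger power led to rates slower than the rate $n^{-1/(2+\gamma)}$ familiar from independent data [3], and they asked whether global estimation can match sieve estimation.

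For non-Gaussian series, the general theorems in [8, 11] use $H^2$ and conditions on moments or cumulants of all orders. Stationary linear processes under weaker moment conditions are treated in [17], and Sobolev index classes in [1].

In this paper we determine the correct power for convex classes. These are the natural index sets. The process is linear in its index, so its supremum is unchanged by taking the convex hull. Moreover, smoothness balls and many shape restrictions are convex, and convexity is the hypothesis under which [10] allows a misspecified model.

The power is neither $1/2$ nor $1$, but $3/4$. It is the same for Gaussian innovations as for any innovations with eight moments. Without convexity, the power $1$ cannot be lowered.

For the estimator we find three regimes, separated by $\gamma=1$ and $\gamma=4/3$. In each of them, our rate is faster than that of [10] by a power of $n$. For $\gamma<1$ it is the classical rate. For each $\gamma\in[1,2)$, a fixed, correctly specified, convex model shows that our exponent is exact and that the classical rate fails along a sequence of sample sizes.

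Two restrictions should be noted. First, logarithmic factors separate our sufficient entropy condition from the counterexample, and our upper from our lower rates when $\gamma\ge1$. Second, we impose no variation conditions in time on the model. The lower bounds refer to this setting, and the models used for them violate the condition on summed variations in [10].

Suprema of quadratic forms are usually bounded by chaining in the operator norm as well as the Hilbert–Schmidt norm [14, 21]; see [2] for recent lower bounds. We use only Hilbert–Schmidt entropy, and borrow two ideas from convex geometry. One is Pisier's removal of a low-dimensional subspace to reduce the Gaussian width of a convex set ([19], Chapter 9; see also [16]). The other is the fourth root of the dimension in Bourgain's bound for the slicing problem [5]. Heavy tails are handled by a layer decomposition, as in the classical multiplier inequality ([22], Section 2.9).

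Section 2 introduces the estimator and gives its rates. Section 3 constructs models on which the exponents are attained. Section 4 contains the maximal inequalities, the functional limit theorem and its sharpness. Proofs are in Section 5, and three auxiliary lemmas are in the Appendix.

## 2. The setting and the rates of convergence.

2.1. *Locally stationary processes.* We use the definition of [10], with independent innovations. Let $V$ denote total variation. Fix $\kappa>0$, and put $\ell(j)=1$ for $|j|\le1$ and $\ell(j)=|j|\log^{1+\kappa}|j|$ otherwise.

DEFINITION 2.1. Let $\varepsilon_t$, $t\in\mathbf Z$, be i.i.d. with mean $0$ and variance $1$. The array $X_{t,n}=\sum_ja_{t,n}(j)\varepsilon_{t-j}$, $1\le t\le n$, is *locally stationary* if there are real functions $a(\cdot,j)$ on $(0,1]$ and a constant $K$ such that, for all $j$ and $n$,

$$\max\Big\{\sup_t|a_{t,n}(j)|,\ \sup_u|a(u,j)|,\ V(a(\cdot,j))\Big\}\le\frac K{\ell(j)},\qquad\sum_{t=1}^n\Big|a_{t,n}(j)-a\Big(\frac tn,j\Big)\Big|\le K.$$

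Its local covariances and spectral density are

$$c(u,k)=\sum_ja(u,j+k)a(u,j),\qquad f(u,\lambda)=\frac1{2\pi}\sum_kc(u,k)e^{-i\lambda k}.$$

Let $\mathcal H$ be the space of real square integrable functions on $(0,1]\times[-\pi,\pi]$ that are even in $\lambda$, with inner product $\langle\phi,\psi\rangle=(2\pi)^{-1}\iint\phi\psi\,d\lambda\,du$. Write $\phi(u,\lambda)=\sum_k\phi_k(u)e^{i\lambda k}$, so that $\|\phi\|^2=\sum_k\int_0^1\phi_k^2\,du$, and put

$$\rho_\infty(\phi)=\sum_k\operatorname*{ess\,sup}_u|\phi_k(u)|.$$

For a subset $S$ of a Hilbert space, $H(\eta,S)$ is the logarithm of the least number of closed balls of radius $\eta$, with arbitrary centers, that cover $S$.

2.2. *The estimator.* For $u\in I_t=((t-1)/n,t/n]$, the pre-periodogram [18] is

$$J_n(u,\lambda)=\frac1{2\pi}\sum_{\substack{1\le r,s\le n\\ \lfloor(r+s)/2\rfloor=t}}X_{r,n}X_{s,n}e^{-i\lambda(r-s)}.$$

We parametrize a candidate spectral density by its reciprocal $\phi$. The Whittle contrast and its limit are

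$$\mathcal L_n(\phi)=\frac1{4\pi}\iint(-\log\phi+\phi J_n),\qquad\mathcal L(\phi)=\frac1{4\pi}\iint(-\log\phi+\phi f).$$

Their difference is $E_n(\phi)/(4\pi\sqrt n)$, where

$$E_n(\phi)=\sqrt n\iint\phi\,(J_n-f)\,d\lambda\,du$$

is the *empirical spectral process*. The global estimator minimizes $\mathcal L_n$ over a model $\Phi\subset\mathcal H$. Estimators are assumed to be measurable.

We integrate over $I_t$, whereas [10] evaluates $\phi$ at $t/n$. This makes $E_n$ well defined on all of $\mathcal H$. The two versions are compared in Remark 2.4.

2.3. *Asymptotic properties.*

ASSUMPTION 2.2. There are constants $M,A<\infty$ and $0<\gamma<2$ such that the following hold.

(a) Every $\phi\in\Phi$ satisfies $\phi\ge1/M$ and $\rho_\infty(\phi)\le M$.

(b) $H(\eta,\operatorname{conv}\Phi)\le A\eta^{-\gamma}$ for $0<\eta\le1$.

(c) Either $\phi_*:=1/f$ belongs to $\Phi$, or $\Phi$ is convex and $\mathcal L$ attains its minimum over $\Phi$ at some $\phi_*$.

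Define $\alpha(\gamma)$ by the following table. The last column gives the exponent obtained for Gaussian processes in [10], Theorem 2.6, Part II.

| Range | $\alpha(\gamma)$ | Exponent in [10] |
|---|---|---|
| $0<\gamma\le1$ | $1/(2+\gamma)$ | $1/(2+2\gamma)$ |
| $1\le\gamma\le4/3$ | $(2-\gamma)/(4-\gamma)$ | $(2-\gamma)/(4\gamma)$ |
| $4/3\le\gamma<2$ | $(2-\gamma)/(2\gamma)$ | $(2-\gamma)/(4\gamma)$ |

THEOREM 2.3 (Rates of convergence). *Let $X_{t,n}$ be locally stationary with $\mathrm E|\varepsilon_0|^p<\infty$ for some $p>8$, and let Assumption 2.2 hold. Put*

$$\delta_n=\begin{cases}n^{-1/(2+\gamma)},&0<\gamma<1,\\ n^{-\alpha(\gamma)}\log n,&1\le\gamma<2.\end{cases}$$

*If $\widehat\phi_n\in\Phi$ and $\mathcal L_n(\widehat\phi_n)\le\inf_\Phi\mathcal L_n+O_P(\delta_n^2)$, then $\|\widehat\phi_n-\phi_*\|=O_P(\delta_n)$.*

REMARK 2.4. Suppose that the process is Gaussian and that the model also satisfies Assumption 2.4 of [10]. By Lemmas A.2–A.4 of that paper, the contrast used there differs from $\mathcal L_n$ by $O_P(n^{-1}\log n)$, uniformly over the model. Theorem 2.3 then applies to the global estimator of [10] itself.

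EXAMPLE 2.5. (a) For a time-varying autoregression of fixed order,

$$\phi(u,\lambda)=\frac{2\pi}{\sigma^2(u)}\Big|1+\sum_j\alpha_j(u)e^{i\lambda j}\Big|^2.$$

Suppose that $\sigma^2$ is bounded away from zero and that the roots stay away from the unit circle, uniformly over the model. If all curves lie in a Sobolev ball of integer order $m\ge2$, then the finitely many nonzero $\phi_k$ lie in a larger such ball. Hence $\gamma=1/m$ [4], and under correct specification the rate is $n^{-m/(2m+1)}$. For uniformly bounded monotone or unimodal curves, the $\phi_k$ have uniformly bounded variation. Then $\gamma=1$, and the bound is $n^{-1/3}\log n$.

(b) Let $\Phi$ consist of the functions that are jointly convex on $(0,1]\times[0,\pi]$, lie between two given positive constants and have a given Lipschitz bound. This class is convex, $|\phi_k|=O(k^{-2})$ uniformly, and $\gamma=1$ [13]. The bound $n^{-1/3}\log n$ holds whether or not the model is correct.

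2.4. *Discussion.* The power $3/4$ can be read off from one set of matrices, the convex hull of $\pm xx'/N$ for $x\in\{-1,1\}^N$. Its dimension is of order $N^2$, but its Gaussian width is only of order $\sqrt N$. Its entropy at radius $N^{-1/2}$ is therefore $O(N^2)$. The supremum of the associated centered quadratic forms is of order

$$N=(N^2)^{3/4}\,N^{-1/2}.$$

Theorem 4.1 shows that, up to a logarithm, no convex set is worse. The logarithm enters only through Lemma 5.1, and we do not know whether it can be removed from the limit theorem.

## 3. Convex models that attain the exponents.

THEOREM 3.1. *Let $1\le\gamma<2$. There are a compact convex class $\Phi$ that satisfies Assumption 2.2(a), (b) and contains the constant $2\pi$, a sequence $n_i\to\infty$ and a constant $c>0$ with the following properties.*

(i) *Let $X_{t,n}$ be standard Gaussian white noise, so that $\phi_*=1/f=2\pi$. Along $n=n_i$, with probability tending to one, every minimizer $\widehat\phi_n$ of $\mathcal L_n$ over $\Phi$ satisfies*

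$$\|\widehat\phi_n-\phi_*\|\ge\begin{cases}c\,n^{-1/3}(\log n)^{1/3},&\gamma=1,\\ c\,n^{-\alpha(\gamma)},&1<\gamma<2.\end{cases}$$

(ii) *For every Gaussian locally stationary process with $1/f\in\Phi$, minimizing $\mathcal L_n$ over a suitable finite subset of $\Phi$ gives error $O_P(n^{-1/(2+\gamma)})$.*

Since $\alpha(\gamma)<1/(2+\gamma)$ for $\gamma>1$, the global estimator is slower than a sieve estimator on each of these models.

We now describe the pieces from which the models are built. For $\phi\in\mathcal H$, define the symmetric $n\times n$ matrix

$$U_n(\phi)_{rs}=n\int_{I_{\lfloor(r+s)/2\rfloor}}\phi_{r-s}(u)\,du.$$

With $X=(X_{1,n},\dots,X_{n,n})'$, we have

$$\iint\phi J_n=\frac1nX'U_n(\phi)X,\qquad\|U_n(\phi)\|_{\rm HS}\le\sqrt n\|\phi\|,\qquad\|U_n(\phi)\|_{\rm op}\le\rho_\infty(\phi).\tag{1}$$

The first inequality holds because $(r,s)\mapsto(\lfloor(r+s)/2\rfloor,r-s)$ is injective. The second follows by splitting the matrix into its diagonals.

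Conversely, a symmetric $n\times n$ matrix $B$ defines a function

$$\psi_B(u,\lambda)=\sum_{r,s}B_{rs}\mathbf 1\{u\in I_{\lfloor(r+s)/2\rfloor}\}e^{i\lambda(r-s)}$$

with $U_n(\psi_B)=B$ and $\|\psi_B\|=n^{-1/2}\|B\|_{\rm HS}$. Let

$$\mathcal K_N=\operatorname{conv}\{\pm(xx'-I)/N:x\in\{-1,1\}^N\}.$$

A *configuration* for sample size $n$ is a finite list of block lengths $N_l\ge2$, multiplicities $m_l\ge1$ and heights $h_l>0$ such that

$$\sum_lm_lN_l\le n,\qquad\sum_lh_l\le1/8.$$

Choose disjoint blocks of consecutive integers in $\{1,\dots,n\}$, with $m_l$ blocks of length $N_l$ for each $l$. Let $S_{n,l}$ be the set of all $\psi_B$ for which $B$ is block diagonal, is supported on the blocks of type $l$, and has each of these blocks in $h_l\mathcal K_{N_l}$. Put

$$S_n=\sum_lS_{n,l},\qquad\mu_n=\frac{(\mathrm E|\varepsilon_0|)^2}n\sum_lm_lh_l(N_l-1).$$

The set $S_n$ is compact, convex and symmetric. We write $w(S)=\mathrm E\sup_{x\in S}\langle G,x\rangle$ for the Gaussian width of a set $S$, where $G$ is a standard Gaussian vector or, in infinite dimension, an isonormal process.

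PROPOSITION 3.2. (i) *Every $\psi\in S_n$ satisfies $\langle\psi,1\rangle=0$, $\rho_\infty(\psi)\le1/4$ and $\|\psi\|^2\le\mu_n/(8(\mathrm E|\varepsilon_0|)^2)$.*

(ii) *$\dim S_{n,l}\le m_lN_l^2$ and $w(S_{n,l})\le Cm_lh_l\sqrt{N_l/n}$.*

(iii) *If $X_{t,n}=\varepsilon_t$ and $n\mu_n\to\infty$, then $\sup_{S_n}|E_n|=(1+o_P(1))\sqrt n\,\mu_n$.*

## 4. The empirical spectral process on convex classes.

We begin with general quadratic forms. Let $x\mapsto Qx$ be a linear map from $\mathbf R^D$ to the symmetric matrices indexed by $\mathbf Z$, with $\|Qx\|_{\rm HS}\le|x|$. Define a random vector $Z\in\mathbf R^D$ by

$$\langle Z,x\rangle=\sum_{r,s}(Qx)_{rs}(\varepsilon_r\varepsilon_s-\mathbf 1\{r=s\}).$$

Let $T\ne\{0\}$ be a compact convex symmetric subset of the ball of radius $\delta$ about the origin. For $j\ge0$, put

$$\eta_j=\inf\{\eta:H(\eta,T)\le2^j\},\qquad\omega_j=\sum_{i\ge j}2^{i/2}\eta_i\Big(1+\log\frac\delta{\eta_i}\Big).\tag{2}$$

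Note that $0<\eta_j\le\delta$. Finally, let

$$\beta=\beta(p)=\max\Big\{\frac34,\ \frac12+\frac2p\Big\}.$$

THEOREM 4.1 (Maximal inequalities). *Suppose that $\mathrm E|\varepsilon_0|^p<\infty$. The constants below depend only on $p$ and on this moment.*

(i) *If $p\ge4$, then*

$$\mathrm E\sup_{x\in T}\langle Z,x\rangle\le C\Big\{\delta+\int_0^\delta H(\eta,T)^\beta\log\frac\delta\eta\,d\eta\Big\}.\tag{3}$$

(ii) *If $p>8$ and $\|Qx\|_{\rm op}\le b$ on $T$, then for every $t\ge1$ and $J\in\{0,1,\dots,\infty\}$,*

$$\mathrm E\sup_{x\in T}\langle Z,x\rangle\le C\Big\{\delta\sqrt t+bt+\frac1{\sqrt t}\Big(\sum_{j<J}(2^{j/2}\omega_j)^{2/3}\Big)^{3/2}+\sum_{j\ge J,\ 2^j<D}2^{j/4}\omega_j\Big\}.\tag{4}$$

Inequality (4) gives the rates of Section 2. Inequality (3) gives the following limit theorem, in which $\kappa_4=\mathrm E\varepsilon_0^4-3$.

THEOREM 4.2 (Functional central limit theorem). *Let $X_{t,n}$ be locally stationary with $\mathrm E|\varepsilon_0|^p<\infty$ for some $p\ge4$. Let $\Phi\subset\mathcal H$ be convex, with*

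$$\int_0^1H(\eta,\Phi)^{\beta(p)}\log(1/\eta)\,d\eta<\infty.\tag{5}$$

*Then $E_n$ converges weakly in $\ell^\infty(\Phi)$ to a tight centered Gaussian process with covariance*

$$4\pi\iint\phi\psi f^2\,d\lambda\,du+\kappa_4\int_0^1\Big(\int_{-\pi}^\pi\phi f\,d\lambda\Big)\Big(\int_{-\pi}^\pi\psi f\,d\lambda\Big)du.\tag{6}$$

THEOREM 4.3 (Sharpness). *Let $X_{t,n}=\varepsilon_t$. In each of the following cases, there is a class $\Phi$ with the stated properties on which $E_n$ does not converge weakly to a tight limit.*

(i) *The innovations have any law with four moments. The class is convex, $\rho_\infty\le1/4$ on it, and $H(\eta,\Phi)=O\big((\eta\log(1/\eta))^{-4/3}\big)$ as $\eta\to0$.*

(ii) *Numbers $4\le p<8$ and $1/\beta(p)<\gamma<2$ are given, and the innovations have a suitable law with $p$ moments. The class is convex and $H(\eta,\Phi)=O(\eta^{-\gamma})$.*

(iii) *The innovations have any law with four moments. The class is not convex, $\rho_\infty\le1/4$ on it, and $H(\eta,\Phi)=O(1/\eta)$.*

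Thus the power $\beta(p)$ in (5) cannot be lowered for any $p\ge4$. With eight moments, the limit theorem holds for all convex classes of entropy $O(\eta^{-\gamma})$ if and only if $\gamma<4/3$.

**5. Proofs.** Throughout, $C$ is a constant that may change from line to line and does not depend on $n$. We use the following standard facts about a bounded symmetric set $S$ ([15], Chapter 3).

* $\sup_{x\in S}|x|\le Cw(S)$.
* If $B,B_1$ are linear and $|Bx|\le|B_1x|$ for all $x$, then $w(BS)\le w(B_1S)$.
* (Sudakov) For every $m\ge1$, $S$ contains a $Cw(S)/\sqrt m$-net with at most $e^m$ points.

The expected maximum of at most $e^m$ random variables is at most $\sqrt e$ times their largest $L_{2m}$-norm. We also use the Hanson–Wright inequality [20]: if $\xi$ consists of independent random signs or standard normal variables, then

$$\|\xi'B\xi-\operatorname{tr}B\|_{L_m}\le C(\sqrt m\|B\|_{\rm HS}+m\|B\|_{\rm op}),\qquad m\ge2.\tag{7}$$

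The first lemma is a form of Pisier's estimate for Gaussian approximation numbers ([19], Chapter 9; [16]). We need the logarithm to be $\log(\delta/\eta_j)$, since this is what removes it from the rate when $\gamma<1$. We therefore include a proof, which uses the polynomial argument behind Pisier's $K$-convexity inequality.

LEMMA 5.1. *For $T$ as in Section 4, there are subspaces $V_0\subset V_1\subset\cdots$ of $\mathbf R^D$ such that $\dim V_j\le2^{j+2}$, $V_j=\mathbf R^D$ when $2^j\ge D$, and the orthogonal projection of $T$ onto $V_j^\perp$ has Gaussian width at most $C\omega_j$.*

PROOF. Let $\mathcal A$ be the set of matrices $\Lambda=\mathrm E[F(G)G']$, where $F:\mathbf R^D\to T$ is measurable. This set is bounded and convex. We first show that the singular values $s_1\ge s_2\ge\cdots$ of any $\Lambda\in\mathcal A$ satisfy

$$s_{2^j}(\Lambda)\le C2^{-j/2}\eta_j(1+\log(\delta/\eta_j)).\tag{8}$$

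Let $F=\sum_{d\ge0}F_d$ be the Hermite expansion of $F$. Then $F_1(g)=\Lambda g$ and $\sum_d\mathrm E|F_d(G)|^2\le\delta^2$. By convexity, the function

$$g\mapsto\mathrm EF\big(\rho g+\sqrt{1-\rho^2}\,G\big)=\sum_d\rho^dF_d(g)$$

takes its values in $T$ for every $|\rho|<1$.

Put $l=\lceil\log_2(2\delta/\eta_j)\rceil$. Bernstein's inequality gives $|P'(0)|\le2l\max_{[-1/2,1/2]}|P|$ for polynomials $P$ of degree at most $l$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2l$, with $\int\rho^d\,d\nu=\mathbf 1\{d=1\}$ for $0\le d\le l$.

Since $T$ is convex and symmetric, $\widetilde F=\sum_d(\int\rho^d\,d\nu)F_d$ takes its values in $2lT$. Its coefficients with $d>l$ are at most $l2^{-l}$ in absolute value. Hence

$$\big(\mathrm E|\widetilde F(G)-\Lambda G|^2\big)^{1/2}\le l2^{-l}\delta\le l\eta_j/2.$$

With probability at least $3/4$, therefore, $\Lambda G$ is within $l\eta_j$ of $2lT$.

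Write $k=2^j$. The set $T$ is covered by at most $e^k$ balls of radius $2\eta_j$. So some ball of radius $5l\eta_j$ contains $\Lambda G$ with probability at least $\frac34e^{-k}$. If $s_k>0$, project onto the first $k$ left singular vectors and bound the Gaussian density by its maximum. This shows that the same probability is at most $(Cl\eta_j/(\sqrt k\,s_k))^k$, which proves (8). Summing over dyadic blocks gives

$$\sum_{i>k}s_i(\Lambda)\le C\omega_j.$$

Let $\mathcal B$ be the compact convex set of $D\times D$ matrices with operator norm at most $1$ and nuclear norm at most $k$. We have

$$w((I-B)T)=\sup_{\Lambda\in\mathcal A}\operatorname{tr}((I-B)\Lambda),\qquad\max_{B\in\mathcal B}\operatorname{tr}(B\Lambda)=\sum_{i\le k}s_i(\Lambda).$$

Since $\operatorname{tr}\Lambda\le\sum_is_i(\Lambda)$, the minimax theorem yields $B\in\mathcal B$ with $w((I-B)T)\le C\omega_j$.

Let $W_j$ be spanned by the right singular vectors of $I-B$ whose singular values are below $1/2$. On $W_j$ we have $|Bx|\ge|x|/2$, so $\dim W_j\le2k$. The projection of any $x$ onto $W_j^\perp$ has length at most $2|(I-B)x|$. The projection of $T$ therefore has width at most $C\omega_j$. Take $V_j=W_0+\dots+W_j$ if $2^j<D$, and $V_j=\mathbf R^D$ otherwise. $\square$

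The next lemma produces the fourth root, as in [5].

LEMMA 5.2. *Let $Y$ be a random vector with $\|\langle Y,x\rangle\|_{L_m}\le C_0m|x|$ for all $x$ and all $m\ge2$. Then, for every compact symmetric set $S$,*

$$\mathrm E\sup_{x\in S}\langle Y,x\rangle\le C(\mathrm E|Y|^2)^{1/4}w(S),$$

*where $C$ depends only on $C_0$.*

PROOF. Put $R=(\mathrm E|Y|^2)^{1/2}$ and $w=w(S)$. If $R\le1$, the Cauchy–Schwarz inequality gives the bound $CRw\le C\sqrt Rw$.

Otherwise choose $L\ge0$ with $2^L\le R<2^{L+1}$. For $0\le l\le L$, let $\pi_lx$ be a nearest point to $x$ in a Sudakov net with $m=2^l$, and put $\pi_{-1}x=0$. There are at most $\exp(2^{l+1})$ differences $\pi_lx-\pi_{l-1}x$, each of length at most $Cw2^{-l/2}$. Using Cauchy–Schwarz for $x-\pi_Lx$, we obtain

$$\mathrm E\sup_S\langle Y,x\rangle\le C\sum_{l\le L}2^l\,w2^{-l/2}+CRw2^{-L/2}\le C\sqrt R\,w.\qquad\square$$

PROOF OF THEOREM 4.1. Replacing $Qx$ by a finite principal submatrix preserves the hypotheses, and the resulting vectors converge to $Z$ in $L_2$. We may therefore assume that the matrices are finite.

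Let $P_{-1}$ be the orthogonal projection onto $V_0$. For $j\ge0$, let $P_j$ be the orthogonal projection onto $V_{j+1}\cap V_j^\perp$. These projections sum to the identity and $\operatorname{rank}P_{-1}\le4$. For $j\ge0$,

$$\operatorname{rank}P_j\le2^{j+3},\qquad w(P_jT)\le C\omega_j,\qquad P_j=0\ \text{ if }2^j\ge D.\tag{9}$$

*Step 1: Layers.* Let $\tilde\varepsilon$ be a copy of $\varepsilon$, and let $\xi,\tilde\xi$ be sequences of random signs, all four independent. For $y,z>0$, define

$$\langle Y_{y,z},x\rangle=\sum_{r\ne s}(Qx)_{rs}\xi_r\tilde\xi_s\mathbf 1\{|\varepsilon_r|>y\}\mathbf 1\{|\tilde\varepsilon_s|>z\},\qquad\langle Y_y,x\rangle=\sum_r(Qx)_{rr}\xi_r\mathbf 1\{\varepsilon_r^2>y\}.$$

Decouple the off-diagonal part of $Z$, at the cost of a factor $4$ ([12], Theorem 8.11), and symmetrize each of the two sequences. Symmetrize the diagonal part as well. Writing $|\varepsilon_r|$ and $\varepsilon_r^2$ as integrals of indicators, we find that every seminorm $\mathcal N$ satisfies

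$$\mathrm E\mathcal N(Z)\le16\int_0^\infty\!\!\int_0^\infty\mathrm E\mathcal N(Y_{y,z})\,dy\,dz+2\int_0^\infty\mathrm E\mathcal N(Y_y)\,dy.\tag{10}$$

Put $q_{y,z}=P(|\varepsilon_0|>y)P(|\varepsilon_0|>z)$ and $q_y=P(\varepsilon_0^2>y)$. Each layer $Y$, with its corresponding $q\le1$, satisfies

$$\mathrm E\langle Y,x\rangle^2\le q|x|^2,\qquad\|\langle Y,x\rangle\|_{L_m}\le C(\sqrt m|x|+m\|Qx\|_{\rm op})\le Cm|x|.\tag{11}$$

For the second bound, condition on $\varepsilon,\tilde\varepsilon$ and apply (7) to $Y_{y,z}$ and Khintchine's inequality to $Y_y$. Removing the diagonal at most doubles the operator norm, and deleting rows and columns increases neither matrix norm. By Markov's inequality,

$$\iint q_{y,z}^{1/4}\,dy\,dz\le C\ \text{ if }p>4,\qquad\int q_y^{1/4}\,dy\le C\ \text{ if }p>8.\tag{12}$$

Lemma 5.2, applied to $P_jY$ and $P_jT$, gives for every layer

$$\mathrm E\sup_T\langle Y,P_jx\rangle\le Cq^{1/4}2^{j/4}\omega_j.\tag{13}$$

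*Step 2: Proof of (i).* We claim that

$$\mathrm E\sup_T\langle Z,P_jx\rangle\le C2^{j(\beta-1/2)}\omega_j,\qquad j\ge0.\tag{14}$$

For $p=4$, this follows from $\mathrm E\langle Z,x\rangle^2\le(2+|\kappa_4|)|x|^2$, (9) and Cauchy–Schwarz.

Let $p>4$. By (12) and (13), the off-diagonal layers contribute at most $C2^{j/4}\omega_j$. A diagonal layer is conditionally a Rademacher sum whose coefficient vector is a linear contraction of $x$. Comparison with a Gaussian sum gives $\mathrm E\sup_T\langle Y_y,P_jx\rangle\le C\omega_j$, while Cauchy–Schwarz gives the bound $C(2^jq_y)^{1/2}\omega_j$. The diagonal layers thus contribute at most

$$C\omega_j\int_0^\infty\min\{1,2^{j/2}y^{-p/4}\}\,dy\le C2^{2j/p}\omega_j.$$

This proves (14). The term with $P_{-1}$ contributes at most $C\delta$.

Since $\beta\ge3/4$, interchanging the sums gives

$$\sum_j2^{j(\beta-1/2)}\omega_j\le C\sum_i2^{\beta i}\eta_i\Big(1+\log\frac\delta{\eta_i}\Big)=C\int_0^\delta\Big(\sum_{i:\eta_i>\eta}2^{\beta i}\Big)\log\frac\delta\eta\,d\eta.$$

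If $\eta_i>\eta$, then $2^i<H(\eta,T)$. So the inner sum is at most $CH(\eta,T)^\beta$, and (3) follows.

*Step 3: Proof of (ii).* By (10) and (12), it is enough to prove (4) for each layer $Y$ with $q>0$, with an additional factor $q^{1/4}$ on the right.

The projections $P_j$ need not preserve the bound on $\|Qx\|_{\rm op}$. We therefore approximate all the blocks $j<J$ at once, by a point of $T$ itself. Put

$$\Sigma=\sum_{0\le j<J}(2^{j/2}\omega_j)^{2/3},\qquad c_j=(2^j/\omega_j)^{1/3},\qquad B=\sum_{0\le j<J}c_jP_j,\qquad B^-=\sum_{0\le j<J}c_j^{-1}P_j.$$

By (9) and (11),

$$w(BT)\le C\sum_{j<J}c_j\omega_j=C\Sigma,\qquad\mathrm E|B^-Y|^2\le Cq\sum_{j<J}2^jc_j^{-2}=Cq\Sigma.$$

Set $m=t\sqrt q$. If $m\ge1$, Sudakov's inequality gives a map $\pi:T\to T$ with at most $e^m$ values and with

$$|B(x-\pi x)|\le C\Sigma/\sqrt m.$$

If $m<1$, this inequality holds with $\pi x=0$. In both cases, (11) implies

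$$\mathrm E\sup_T|\langle Y,\pi x\rangle|\le C(\delta\sqrt m+bm)\le Cq^{1/4}(\delta\sqrt t+bt).$$

The remainder $v=x-\pi x$ belongs to $2T$, and

$$\langle Y,v\rangle=\langle Y,P_{-1}v\rangle+\langle B^-Y,Bv\rangle+\sum_{j\ge J}\langle Y,P_jv\rangle.$$

The expected supremum of the first term is at most $C\delta\sqrt q$. That of the second is at most

$$C\sqrt{q\Sigma}\,\Sigma/\sqrt m=Cq^{1/4}\Sigma^{3/2}/\sqrt t.$$

The third is bounded by (13) and (9). This proves (4). $\square$

PROOF OF THEOREM 4.2. Write $X=\Gamma_n\varepsilon$. The row and column sums of the absolute entries of $\Gamma_n$ are at most $\sum_jK/\ell(j)$, so $\|\Gamma_n\|_{\rm op}\le C$. By (1), $E_n(\phi)-\mathrm EE_n(\phi)$ is the centered quadratic form in $\varepsilon$ with matrix $Q_n\phi=n^{-1/2}\Gamma_n'U_n(\phi)\Gamma_n$, and

$$\|Q_n\phi\|_{\rm HS}\le C\|\phi\|,\qquad\|Q_n\phi\|_{\rm op}\le C\rho_\infty(\phi)/\sqrt n.\tag{15}$$

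The map $Q_n$ depends on $\phi$ only through its orthogonal projection onto $(\ker U_n)^\perp$. This space has dimension $D\le n^2$. Let

$$\Delta(\delta)=\{\phi-\psi:\phi,\psi\in\operatorname{conv}\Phi,\ \|\phi-\psi\|\le\delta\},$$

and let $T$ be the closure of its projection. Then $T$ is compact, convex and symmetric, and

$$H(\eta,T)\le2H(\eta/2,\operatorname{conv}\Phi).\tag{16}$$

The case $T=\{0\}$ is trivial. Otherwise, apply (3) to a constant multiple of $Q_n$, and use Lemma A.1 for the bias. This gives

$$\sup_n\mathrm E\sup_{\Delta(\delta)}|E_n|\le C\Big\{\delta+\int_0^\delta H(\eta,\Phi)^\beta\log\frac\delta\eta\,d\eta\Big\}.$$

By (5), the right side tends to zero with $\delta$, and $\Phi$ is totally bounded. Lemma A.2 gives convergence of the finite-dimensional distributions. The result follows from [22], Theorems 1.5.4 and 1.5.7. $\square$

PROOF OF THEOREM 2.3. For $\phi\in\Phi$,

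$$\mathcal L(\phi)-\mathcal L(\phi_*)=\frac1{4\pi}\iint\Big(\frac\phi{\phi_*}-1-\log\frac\phi{\phi_*}\Big)+\frac1{4\pi}\iint(\phi-\phi_*)\Big(f-\frac1{\phi_*}\Big).\tag{17}$$

The first term lies between two positive multiples of $\|\phi-\phi_*\|^2$, because $1/M\le\phi,\phi_*\le M$. The second is zero if $\phi_*=1/f$. In the convex case, it is a directional derivative at the minimum and so is nonnegative.

Write $\delta=\delta_n$, and take $n$ large enough that $\delta\le1$. It suffices to prove

$$\mathrm E\sup_{\Delta(\delta)}|E_n|\le C\sqrt n\,\delta^2.\tag{18}$$

Indeed, with $d=\|\widehat\phi_n-\phi_*\|$, the function $(\widehat\phi_n-\phi_*)/\max(1,d/\delta)$ lies in $\Delta(\delta)$. Then (17), (18) and the definition of $\widehat\phi_n$ give $d^2\le\max(1,d/\delta)\,O_P(\delta^2)$, that is, $d=O_P(\delta)$.

The bias contributes at most $C\delta\le C\sqrt n\delta^2$ to (18). For the centered process, apply (4) to the set $T$ of the preceding proof, with $b=C/\sqrt n$ and $t=n\delta^2$. The first two terms are at most $C\sqrt n\delta^2$. It remains to choose $J$ so that

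$$\Sigma^{3/2}\le Cn\delta^3,\qquad\sum_{j\ge J,\ 2^j<n^2}2^{j/4}\omega_j\le C\sqrt n\,\delta^2,\tag{19}$$

where $\Sigma=\sum_{j<J}(2^{j/2}\omega_j)^{2/3}$. By (16), we have $\eta_j\le\min(\delta,C2^{-j/\gamma})$.

*The case $\gamma<1$.* Take $J=\infty$, fix $\gamma'\in(\gamma,1)$ and put $m=\delta^{-\gamma}$. For $0<x\le\delta$, we have $x(1+\log(\delta/x))\le C\delta(x/\delta)^{\gamma/\gamma'}$. Therefore

$$\eta_j(1+\log(\delta/\eta_j))\le C\delta\min\{1,(m/2^j)^{1/\gamma'}\}.$$

Substitution in (2) yields

$$2^{j/2}\omega_j\le C\delta m\min\{(2^j/m)^{1/2},(m/2^j)^{1/\gamma'-1}\}.$$

Thus $\Sigma^{3/2}\le C\delta m=Cn\delta^3$. The second sum in (19) is empty.

In the other two cases, we use $\omega_j\le C(1+j)2^{j(1/2-1/\gamma)}$, which holds because $\delta\le1$ and $\gamma<2$.

*The case $1\le\gamma\le4/3$.* Choose $2^J\asymp n^{2\gamma/(4-\gamma)}$. Each sum in (19) has $O(\log n)$ terms. Hence

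$$\Sigma^{3/2}\le C(\log n)^{5/2}2^{J(1-1/\gamma)}\le C(\log n)^{5/2}n^{(2\gamma-2)/(4-\gamma)}\le Cn\delta^3.$$

The second sum is at most

$$C(\log n)^22^{J(3/4-1/\gamma)}\le C(\log n)^2n^{(3\gamma-4)/(8-2\gamma)}=C\sqrt n\,\delta^2.$$

*The case $4/3<\gamma<2$.* Take $J=0$. Then $\Sigma=0$, and the second sum is at most $Cn^{3/2-2/\gamma}\log n\le C\sqrt n\delta^2$. $\square$

PROOF OF PROPOSITION 3.2. Matrices in $\mathcal K_N$ have zero diagonal, entries bounded by $1/N$, and Hilbert–Schmidt norm at most $1$. Hence $\langle\psi,1\rangle=0$, $\rho_\infty(\psi)\le2\sum_lh_l$ and $\|\psi\|^2\le n^{-1}\sum_lm_lh_l^2$. This proves (i).

The set $\mathcal K_N$ is the convex hull of at most $2^N$ points of norm at most $1$, so $w(\mathcal K_N)\le C\sqrt N$. Width is additive under sums of sets, which gives (ii).

If $X=\varepsilon$ and $B$ has zero diagonal, then $E_n(\psi_B)=n^{-1/2}\varepsilon'B\varepsilon$. On each block, the maximum is attained by taking $x_r$ to be the sign of $\varepsilon_r$. Thus

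$$\sup_{S_n}|E_n|=\frac1{\sqrt n}\sum_l\frac{h_l}{N_l}\sum_{\substack{\text{blocks }\mathcal I\\ \text{of type }l}}\ \sum_{\substack{r,s\in\mathcal I\\ r\ne s}}|\varepsilon_r||\varepsilon_s|.$$

This variable has mean $\sqrt n\mu_n$. The innermost sums are independent and have variance $O(N_l^3)$. So its variance is at most $Cn^{-1}\sum_lm_lh_l^2N_l\le C\mu_n$. Chebyshev's inequality proves (iii). $\square$

PROOF OF THEOREM 4.3. If there is a tight limit, it is Gaussian with covariance (6), by Lemma A.2. Then $E_n$ is asymptotically equicontinuous for the semimetric of that limit ([22], Example 1.5.10), and hence for $\|\cdot\|$. Our classes contain $0$. It is therefore enough to find, along a sequence of sample sizes, subsets of $\Phi$ that shrink to $0$ and on which $\sup|E_n|$ does not tend to zero in probability.

(i) For large $n$, use all $l$ with $16\sqrt n\le2^l\le n/2$, and put

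$$N_l=2^l,\qquad m_l=1,\qquad h_l=\sqrt n/(l2^l).$$

This is a configuration. With $k=4^l$, Proposition 3.2(ii) gives $\dim S_{n,l}\le k$ and $w(S_{n,l})\le Ck^{-1/4}/\log(2k)$.

Choose $n_i$ to increase so fast that the ranges of $l$ are disjoint, and let $\Phi=\operatorname{conv}\bigcup_iS_{n_i}$. This class is contained in $\sum_{i,l}S_{n_i,l}$. Lemma A.3, with $\gamma=4/3$ and $\theta=1$, gives the entropy bound. Moreover,

$$\sqrt n\,\mu_n=(\mathrm E|\varepsilon_0|)^2\sum_l\frac{1-2^{-l}}l\longrightarrow(\mathrm E|\varepsilon_0|)^2\log2>0.$$

By Proposition 3.2, the sets $S_{n_i}$ shrink to $0$, while $\sup_{S_{n_i}}|E_{n_i}|$ tends to this positive constant in probability.

(ii) Choose $p'>p$ with $1/2+2/p'>1/\gamma$. Take symmetric innovations of variance one with $P(|\varepsilon_0|>y)\asymp y^{-p'}$ as $y\to\infty$. For $n=2^i$, $i\ge1$, let $R_n$ be the convex hull of the functions

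$$\pm n^{1-1/\gamma}(\log n)^{-1/2}\mathbf 1\{u\in I_t\},\qquad1\le t\le n.$$

It has dimension $n$, and its width and radius are at most $Cn^{1/2-1/\gamma}$. By Lemma A.3, $\Phi=\operatorname{conv}\bigcup_iR_{2^i}$ has entropy $O(\eta^{-\gamma})$. Finally,

$$\sup_{R_n}|E_n|=n^{1/2-1/\gamma}(\log n)^{-1/2}\max_{t\le n}|\varepsilon_t^2-1|.$$

This tends to infinity in probability, since the maximum exceeds $n^{2/p'}/\log n$ with probability tending to one.

(iii) For $n=2^i\ge64$, use one block with $N_1=n$ and $h_1=n^{-1/2}$. The set $S_n$ has at most $2^n$ vertices, each of norm at most $1/n$. Let $\Phi$ consist of $0$ and all these vertices. Then

$$H(\eta,\Phi)\le\log\Big(1+\sum_{n<1/\eta}2^n\Big)=O(1/\eta).$$

The supremum of $|E_n|$ over $S_n$ is attained at a vertex. By Proposition 3.2(iii), it tends to $(\mathrm E|\varepsilon_0|)^2$ in probability. $\square$

PROOF OF THEOREM 3.1. *Step 1: Configurations.* For large $n$, we choose a configuration and numbers $k_{n,l}$ such that

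$$\dim S_{n,l}\le k_{n,l},\qquad w(S_{n,l})\le Ck_{n,l}^{1/2-1/\gamma}.\tag{20}$$

In each case, (20) follows by substitution in Proposition 3.2(ii).

* If $\gamma=1$, put $L=\lfloor\frac13\log_2n\rfloor$ and $R=(nL^2)^{1/3}$. For $1\le l\le L$, take $N_l=2^l$, $m_l=\lfloor R2^{-l}\rfloor$, $h_l=1/(8L)$ and $k_{n,l}=R2^l$. Then $\mu_n\asymp R/n\asymp n^{-2/3}(\log n)^{2/3}$.
* If $1<\gamma\le4/3$, take one block with $N_1=\lfloor n^{\gamma/(4-\gamma)}\rfloor$, $h_1=1/8$ and $k_{n,1}=N_1^2$. Then $\mu_n\asymp N_1/n\asymp n^{-2\alpha(\gamma)}$.
* If $4/3<\gamma<2$, take one block with $N_1=n$, $h_1=n^{1-2/\gamma}/8$ and $k_{n,1}=n^2$. Then $\mu_n\asymp h_1\asymp n^{-2\alpha(\gamma)}$.

In all cases, $\mu_n\to0$ and $n\mu_n\to\infty$. Since $(\mathrm E|\varepsilon_0|)^2=2/\pi$, every $\psi\in S_n$ satisfies $\|\psi\|^2\le\mu_n/5$.

*Step 2: The model.* The elements of $S_n$ can lower the contrast by about $\mu_n$, but they may be much shorter than $\sqrt{\mu_n}$. To turn this gain into an estimation error, we make it available only together with a shift of that size. Convex sets on which least squares is suboptimal in the Gaussian sequence model appear in [7].

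Write $\tau_i=\sqrt{\mu_{n_i}}/2$. Let $D_i$ be the dimension of the span of $1$ and $S_{n_1},\dots,S_{n_{i-1}}$. Choose $n_i$ inductively so that

$$\tau_1\le1/4,\qquad\tau_{i+1}\le\tau_i^2/n_i,\qquad D_i/(n_i\tau_i^2)\to0,\tag{21}$$

and so that each number $k_{n_i,l}$, in lexicographic order, is at least twice its predecessor. Define

$$\Psi=\Big\{\sum_j\vartheta_j(\tau_j+\psi^{(j)}):\ \vartheta_j\ge0,\ \sum_j\vartheta_j\le1,\ \psi^{(j)}\in S_{n_j}\Big\},\qquad\Phi=2\pi(1+\Psi).$$

The set $\Psi$ is convex and contains $0$. It is compact because $\|\psi^{(j)}\|\le\tau_j\to0$. Its elements satisfy $|\psi|\le\rho_\infty(\psi)\le1/2$, which gives Assumption 2.2(a). Also, $\Psi\subset[0,1/4]+\sum_{j,l}S_{n_j,l}$. So (20) and Lemma A.3 give Assumption 2.2(b). The contrast is continuous on $\Phi$ and therefore has a minimizer.

*Step 3: Proof of (i).* Let $n=n_i$ and $\mu=\mu_n=4\tau_i^2$. For $\psi\in\Psi$, put

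$$\mathcal M(\psi)=2\{\mathcal L_n(2\pi(1+\psi))-\mathcal L_n(2\pi)\}=\frac1{2\pi}\iint\{\psi-\log(1+\psi)\}+\frac{E_n(\psi)}{\sqrt n}.$$

The integral term lies in $[0,\|\psi\|^2]$.

Choose $\psi^*\in S_n$ to minimize $E_n$. We have $E_n(1)=O_P(1)$ and $\sqrt n\tau_i\to\infty$. Proposition 3.2 therefore gives

$$\mathcal M(\tau_i+\psi^*)\le\frac\mu4+\frac\mu5-(1+o_P(1))\mu=-\Big(\frac{11}{20}+o_P(1)\Big)\mu.\tag{22}$$

Now consider any $\psi\in\Psi$ with $\|\psi\|\le\tau_i/4$. Then

$$\sum_j\vartheta_j\tau_j=\langle\psi,1\rangle\le\tau_i/4,$$

and in particular $\vartheta_i\le1/4$. Write $\psi=\chi+\vartheta_i\psi^{(i)}+\chi'$, where

$$\chi=\langle\psi,1\rangle+\sum_{j<i}\vartheta_j\psi^{(j)},\qquad\chi'=\sum_{j>i}\vartheta_j\psi^{(j)}.$$

For white noise, $\mathrm EE_n(\phi)^2\le2\|\phi\|^2$. So the supremum of $|E_n|$ over the unit ball of a fixed $d$-dimensional subspace has expectation at most $\sqrt{2d}$.

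The function $\chi$ lies in a fixed space of dimension $D_i$ and has norm at most $\tau_i/2$. The function $\chi'$ has norm at most $\tau_{i+1}$, and $E_n$ depends only on a projection of dimension at most $n^2$. By (21), uniformly in $\psi$,

$$|E_n(\chi)|+|E_n(\chi')|=O_P(\tau_i\sqrt{D_i}+n\tau_{i+1})=o_P(\sqrt n\,\mu).$$

Consequently,

$$\inf\{\mathcal M(\psi):\psi\in\Psi,\ \|\psi\|\le\tau_i/4\}\ge-\Big(\frac14+o_P(1)\Big)\mu.$$

Compare this with (22). With probability tending to one, every minimizer of $\mathcal M$ has norm greater than $\tau_i/4=\sqrt{\mu_n}/8$. The orders of $\mu_n$ in Step 1 now give (i).

*Step 4: Proof of (ii).* This is the usual sieve argument; compare [10], Theorem 2.6, Part I. Let $d=n^{-1/(2+\gamma)}$, and take a $d$-net in $\Phi$ with at most $\exp(Cnd^2)$ points. Apply (7) with $m$ a large multiple of $nd^2$, together with (15), Lemma A.1 and a union bound. With probability tending to one, every point $\phi$ of the net satisfies

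$$|E_n(\phi-\phi_*)|\le C\sqrt n\,(d\|\phi-\phi_*\|+d^2).$$

Compare the minimizer $\tilde\phi$ over the net with a net point within $d$ of $\phi_*$. By (17),

$$\|\tilde\phi-\phi_*\|^2\le C(d\|\tilde\phi-\phi_*\|+d^2),$$

and the assertion follows. $\square$

## APPENDIX: AUXILIARY RESULTS

The first lemma shows that the bias can be controlled without any regularity of the index function. Related covariance estimates appear in [11].

LEMMA A.1. *For a locally stationary process, $|\mathrm EE_n(\phi)|\le C\|\phi\|$ for all $n$ and all $\phi\in\mathcal H$. Moreover, $\mathrm EE_n(\phi)\to0$ for every fixed $\phi$.*

PROOF. Write $\mathrm EJ_n-f=(2\pi)^{-1}\sum_kd_k(u)e^{-i\lambda k}$. Then

$$\mathrm EE_n(\phi)=\sqrt n\sum_k\int_0^1\phi_kd_k\,du.$$

Put $b_k=\sum_j1/(\ell(j)\ell(j+k))$. This sequence is summable. Since $\max(|j|,|j+k|)\ge|k|/2$, it also satisfies $b_k\le C/(1+|k|)$. Definition 2.1 gives $|c(u,k)|+|d_k(u)|\le Cb_k$.

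Fix $k$, and let $r,s$ be determined by $r-s=k$ and $\lfloor(r+s)/2\rfloor=t$. The offsets $r-t$ and $s-t$ depend only on $k$ and are at most $|k|$ in absolute value. For at most $|k|$ values of $t$, one of $r,s$ is outside $\{1,\dots,n\}$. These values contribute at most $C|k|b_k\le C$ to $\sum_t\sup_{I_t}|d_k|$.

For the other values of $t$ and for $u\in I_t$,

$$d_k(u)=\sum_j\{a_{r,n}(j+k)a_{s,n}(j)-a(u,j+k)a(u,j)\}.$$

Summing over these $t$, Definition 2.1 gives

$$\sum_t\sup_{u\in I_t}|a_{r,n}(j)-a(u,j)|\le K+\frac{(|k|+2)K}{\ell(j)},$$

and the same bound holds with $s$ in place of $r$. Therefore

$$\sum_t\sup_{I_t}|d_k|\le C\{1+(|k|+2)b_k\}\le C.$$

It follows that $\int|d_k|\le C/n$ and $\sum_k\int d_k^2\le Cn^{-1}\sum_kb_k$. Cauchy–Schwarz proves the first assertion.

If only finitely many $\phi_k$ are nonzero and these are bounded, then $\mathrm EE_n(\phi)=O(n^{-1/2})$. Such functions are dense in $\mathcal H$, so the second assertion follows from the first. $\square$

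The covariance (6) was found in [11]. We need the corresponding limit theorem for all square integrable functions and under four moments.

LEMMA A.2. *For a locally stationary process with $\mathrm E\varepsilon_0^4<\infty$, the finite-dimensional distributions of $(E_n(\phi))_{\phi\in\mathcal H}$ converge to centered normal laws with covariance (6).*

PROOF. By linearity and Lemma A.1, it is enough to consider one centered variable $E_n(\phi)-\mathrm EE_n(\phi)$. Its variance is at most $C\|\phi\|^2$, by (15). The same bound holds for the proposed limit variance, since $f$ is bounded. We may thus assume that only finitely many $\phi_k$ are nonzero and that these are step functions.

Fix $\zeta>0$. Functions of bounded variation are uniform limits of step functions. So there are step functions $\tilde a(\cdot,j)$, vanishing for all but finitely many $j$, with

$$\sum_j\sup_u|a(u,j)-\tilde a(u,j)|\le\zeta,\qquad|\tilde a(u,j)|\le K/\ell(j).$$

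Let $\widetilde\Gamma_n$ be the filter with coefficients $\tilde a(t/n,j)$. Definition 2.1 implies

$$\|\Gamma_n-\widetilde\Gamma_n\|_{\rm HS}^2\le2n\zeta^2+C.$$

The operator norms of $\Gamma_n$, $\widetilde\Gamma_n$ and $U_n(\phi)$ are bounded. Replacing $\Gamma_n$ by $\widetilde\Gamma_n$ therefore changes the centered variable by a term of variance at most $C_\phi(\zeta^2+n^{-1})$.

Now discard a bounded number of summands near the steps and the endpoints. What remains is a finite sum of independent linear combinations of normalized sample autocovariances, each from a stationary finite moving average. The central limit theorem for such autocovariances and Bartlett's formula ([6], Section 7.3) give a normal limit. Its variance is (6), with $f$ replaced by the spectral density of $\tilde a$. That density converges uniformly to $f$ as $\zeta\to0$, which completes the proof. $\square$

LEMMA A.3. *Let $0<\gamma<2$, $\theta\in\{0,1\}$ and $\varrho(k)=k^{-1/\gamma}(\log2k)^{-\theta}$. Let $R_i$ be compact symmetric subsets of $\mathcal H$ with*

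$$\dim R_i\le k_i,\qquad w(R_i)\le C\sqrt{k_i}\,\varrho(k_i),\qquad k_1\ge1,\qquad k_{i+1}\ge2k_i.$$

*Then, as $\eta\to0$,*

$$H\Big(\eta,\sum_iR_i\Big)=O\big(\eta^{-\gamma}(\log(1/\eta))^{-\gamma\theta}\big).$$

PROOF. The radii of the $R_i$ are summable, so the sum of the sets is well defined. It suffices to cover it, for each $m\ge1$, by $e^{Cm}$ balls of radius $C\varrho(m)$.

The sum over $k_i>m$ has width at most $C\sqrt m\varrho(m)$. By Sudakov's inequality, it is covered by $e^m$ balls of radius $C\varrho(m)$.

For $k_i\le m$, first cover $R_i$ by $e^{k_i}$ balls of radius $C\varrho(k_i)$. Within the span of $R_i$, cover each of these by balls of radius $\varrho(m)k_i/m$. The ratio of the two radii is at most $C(m/k_i)^{2+1/\gamma}$. A volume comparison bounds the logarithm of the number of small balls by $Ck_i(1+\log(m/k_i))$.

Since the $k_i$ grow geometrically, the small radii sum to at most $2\varrho(m)$, and these logarithms sum to at most $Cm$. Adding the covers proves the lemma. $\square$
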